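# ASYMPTOTICALLY OPTIMAL ADMISSION TO LOSS SYSTEMS WITH TYPE-DEPENDENT SERVICE TIMES AND EXPONENTIALLY SMALL BLOCKING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a loss network with fixed resource requirements, fed by $n$ independent copies of a stationary source whose customer counts have all exponential moments. Service times may depend on the customer type, and each type has its own bound $e^{-n\theta}$ on its blocking probability. We find, up to $o(n)$, the least capacity of each resource with which a nonanticipating policy can meet these bounds. One policy attains all these minima at once. It applies ordered thresholds to a likelihood-ratio index that depends on neither the network nor the bounds.

For Poisson arrivals and exponential service times we also give a nonasymptotic counterpart, which loses a factor of at most the number of states, and we compare trunk reservation with the optimum for one pool of servers. Trunk reservation asymptotically minimizes capacity if and only if all service rates or all exponents coincide. With $k$ distinct exponents, its worst-case asymptotic capacity ratio is exactly $k$. Under a single exponentially small blocking constraint we determine the optimal reward to first order, and show that trunk reservation may earn an arbitrarily small fraction of it.

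*Keywords:* Loss network; admission control; trunk reservation; blocking constraint; relative entropy; effective bandwidth

2020 Mathematics Subject Classification: Primary 60K25; Secondary 60F10, 90B22, 90C40

## 1. Introduction

This paper concerns admission control for loss systems in which service times depend on the customer type and different types are promised different blocking probabilities. An arrival is either accepted, in which case it holds its resources until its service ends, or lost. We ask how much capacity is needed to keep the promises, and which policy keeps them with that capacity.

For a pool of $N$ servers, a *randomized trunk reservation policy* is given by thresholds $M_i\in[0,N]$. A type-$i$ arrival that finds $y$ busy servers is accepted with probability $\min\{1,(M_i-y)^+\}$. When all types have the same exponential service time, these policies answer the question. Miller [17] proved their optimality without constraints, and Feinberg and Reiman [10] with a constraint on the most profitable type. Fan-Orzechowski and Feinberg treated an arbitrary penalty constraint in [8] and several constraints in [9].

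It is pointed out in [8] that this structure can fail when service times depend on the type, and that asymptotic optimality then survives under certain conditions. The results in question, by Hunt and Laws [13] and Puhalskii and Reiman [19], concern rewards at the fluid and diffusion scales. They do not determine what is possible when small blocking probabilities are prescribed.

We solve this problem to first order when the traffic grows like $n$ and the blocking bounds are exponentially small in $n$. Our main result, Theorem 2.1, gives a formula for the minimal capacities. It holds for any network with fixed resource requirements and any stationary sources satisfying a moment condition, including Poisson sources with arbitrary service distributions of finite mean. The ordered thresholds of [8] survive, but they are applied to an index that measures how improbable the observed traffic has been. There is asymptotically no trade-off between resources, because the same policy minimizes the capacity needed at each of them.

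The other results are for Poisson arrivals and exponential service times. Theorem 2.2 is a finite-system version of the same principle. Theorem 2.3 determines when trunk reservation wastes capacity and how much it can waste. Theorem 2.4 returns to reward maximization under one blocking constraint, the problem that motivated [8], now with unequal service rates and an exponentially small bound.

For unequal service rates, Altman *et al.* [2] and Örmeci *et al.* [18] obtained structural results for two types. Elmachtoub and Shi [7] give constant-factor reward guarantees for static policies. Xie *et al.* [22] and Bray [4] study the logarithmic reward gap in overload. These works do not impose blocking constraints.

When all bounds are equal, our formula reduces to the effective bandwidth formula of Hui [12] and Kelly [14]. Its sup–inf form resembles the many-sources asymptotics of Courcoubetis and Weber [5]. Type-specific tail probabilities have been analysed for given scheduling rules, for example in [3] and [15]. The closest result in spirit is that of Stolyar and Ramanan [21], who found a scheduling rule that is optimal for large deviations of delays. We know of no earlier characterization of the achievable blocking exponents over all admission policies.

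Several of our tools are borrowed. The lower bound uses the change of measure behind Stein's lemma [6]. The index uses the method of mixtures of Robbins [20], and its universality parallels that of Hoeffding's test [11]. The recursion (2.4) is an entropic risk measure with varying risk aversion [1]. Equation (2.9) resembles the divisible sandpile of Levine and Peres [16].

Section 2 states the model and the results. Sections 3 and 4 prove the lower and upper bounds on capacity. Section 5 treats finite systems, Section 6 trunk reservation, and Section 7 rewards. Appendix A contains the Lagrangian argument.

## 2. Problem formulation and main results

There are $m$ customer types. A *source* is a stationary point process of customers on $\mathbb R$, each marked by a type and a positive service time. Type $i$ has rate $\lambda_i>0$, and $\Lambda=\sum_i\lambda_i$. A customer that arrives at time $u$ with service time $\sigma$ is *active* on $[u,u+\sigma)$, whether or not it is accepted. Let $Y_i(t)$ be the number of active type-$i$ customers. For a nonnegative vector $x$, write $|x|=\sum_ix_i$.

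The source is defined on a probability space $(\Omega,\mathcal F,P)$ with measure-preserving time shifts $S_t$. The information available at time $t$ is given by a filtration $\mathcal F_t=S_t^{-1}\mathcal F_0$, where $\mathcal F_0$ is countably generated. It includes the arrival times, types and activity of all customers up to time $t$. It may include more, such as service times declared on arrival. By convention, $\mathcal F_{-\infty}$ is the trivial $\sigma$-field. We assume that the number $A$ of customers active at some time in $[0,1]$ satisfies

$$E e^{cA}<\infty\quad\text{for all }c>0. \tag{2.1}$$

The $n$th system is fed by $n$ independent copies $\omega_1,\dots,\omega_n$ of the source and starts empty at time 0. For a single-source variable $\xi$, put $\xi^{(n)}=\sum_{\nu}\xi(\omega_\nu)$.

There are finitely many resources $\ell$, with capacities $nC_\ell$. A type-$i$ customer needs $w_{\ell i}\ge0$ units of resource $\ell$, and every type needs some resource. The vector $X(t)$ of customers in service must satisfy $w_\ell\cdot X(t)\le nC_\ell$ for all $\ell$.

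A *policy* makes its decisions up to time $t$ using the information $\mathcal F_t$ of all sources and an independent randomization. Its blocking probabilities are

$$b_i=\limsup_{T\to\infty}\frac{E[\text{number of type-}i\text{ rejections in }(0,T]]}{n\lambda_iT}.$$

In the *Poisson model*, the types arrive in independent Poisson streams, type-$i$ service times are independent with a common distribution of mean $1/\mu_i$, and the filtration is the natural one. Put $a_i=\lambda_i/\mu_i$. Condition (2.1) holds, and the $n$th system is the usual loss network with arrival rates $n\lambda_i$. The controller can simulate the source labels, the history before time 0 and the service times of rejected customers, so our policies are the usual ones. The *Markovian model* is the Poisson model with exponential service times.

Let $0=\theta_0<\theta_1<\dots<\theta_k$. Each type has a *grade* $g(i)\in\{1,\dots,k\}$, and every grade is used. A policy is *feasible* if

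$$b_i\le e^{-n\theta_{g(i)}},\qquad i=1,\dots,m. \tag{2.2}$$

A *schedule* is a vector $\tau$ with $-\infty\le\tau_1\le\dots\le\tau_k=0$. We set $\tau_0=-\infty$. Let $Z_{\tau,i}$ be the number of type-$i$ customers of one source that arrive by time $\tau_{g(i)}$ and are active at time 0. For a probability measure $Q$ on $\mathcal F_0$, let $H_t(Q)$ be its relative entropy with respect to $P$ on $\mathcal F_t$. For $w\in\mathbb R_+^m$, define

$$C^*(w,\theta)=\sup_\tau\ \sup\{E_Q[w\cdot Z_\tau]:\ H_{\tau_j}(Q)\le\theta_j,\ j=1,\dots,k\}. \tag{2.3}$$

Informally, traffic that looks like $Q$ is too probable, until time $\tau_j$, for the controller to reject grade $j$ on account of it.

Given $\tau$ and $0<\eta_1\le\dots\le\eta_k$, define

$$W_k=w\cdot Z_\tau,\qquad W_{j-1}=\eta_j^{-1}\log E[e^{\eta_jW_j}\mid\mathcal F_{\tau_{j-1}}],\quad j=k,\dots,1. \tag{2.4}$$

Thus $W_0$ is a number.

We next define the policy. Fix a countable algebra that generates $\mathcal F_0$. Let $f_1,f_2,\dots$ list the functions $e^h/Ee^h$, where $h$ is a rational-valued simple function on this algebra. Let $[t]_l$ be the largest multiple of $2^{-l}$ strictly below $t$, and put

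$$R_\alpha(s)=\prod_{\nu=1}^nf_\alpha(S_s\omega_\nu),\qquad I_n(t)=\sum_{\alpha,l\ge1}\frac{2^{-\alpha-l}}{\|f_\alpha\|_\infty}\,R_\alpha([t]_l). \tag{2.5}$$

A type-$i$ customer arriving at time $t$ is *eligible* if $I_n(t)\le2e^{n\theta_{g(i)}}$. The *index policy* accepts a customer if and only if it is eligible and there is room for it.

**Theorem 2.1.** *Assume (2.1).*

(i) *If $C_\ell<C^*(w_\ell,\theta)$ for some $\ell$, then for all large $n$ no policy is feasible.*

(ii) *If $C_\ell>C^*(w_\ell,\theta)$ for every $\ell$, then for all large $n$ the index policy is feasible.*

(iii) *The quantity $C^*(w,\theta)$ is finite, and*

$$C^*(w,\theta)=\sup_\tau\ \inf_{0<\eta_1\le\dots\le\eta_k}\Big\{W_0+\sum_{j=1}^k\frac{\theta_j-\theta_{j-1}}{\eta_j}\Big\}. \tag{2.6}$$

The theorem does not decide the boundary case. For given capacities and exponents, the proof of (ii) uses only finitely many terms of (2.5), and the others may be dropped.

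In the Markovian model, (2.6) is explicit. Put $s_j=\tau_j-\tau_{j-1}$, with $s_j=\infty$ if $\tau_{j-1}=-\infty$, and define

$$v_{ik}=w_i,\qquad v_{i,j-1}=\eta_j^{-1}\log\big(1+e^{-\mu_is_j}(e^{\eta_jv_{ij}}-1)\big). \tag{2.7}$$

By backward induction, $W_j$ is a constant plus a weight $v_{ij}$ for each type-$i$ customer that arrived by $\tau_{\min\{j,g(i)\}}$ and is active at $\tau_j$. Collecting the constants gives

$$W_0=\sum_{j=1}^k\eta_j^{-1}\sum_{i:\,g(i)\ge j}a_i(1-e^{-\mu_is_j})(e^{\eta_jv_{ij}}-1). \tag{2.8}$$

The next result involves no scaling. Take the Markovian model with $n=1$, and require $X(t)$ to stay in a finite *lower set* $\mathcal X\subset\mathbb Z_+^m$, that is, a set closed under decreasing coordinates. Let $e_i$ be the $i$th unit vector. For $\beta\in(0,1)^m$, consider the equations

$$\sum_i\big[\lambda_i(p(x)-\beta_i)^++\mu_ix_ip(x)\big]=\sum_i\big[\lambda_i(p(x-e_i)-\beta_i)^++\mu_i(x_i+1)p(x+e_i)\big] \tag{2.9}$$

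for $x\in\mathbb Z_+^m$, with $p=0$ outside $\mathbb Z_+^m$. They do not involve $\mathcal X$.

**Theorem 2.2.** *Exactly one finitely supported probability distribution $p^\beta$ solves (2.9). Let $\phi^\beta$ be the stationary policy that accepts type $i$ in state $x$ with probability $(1-\beta_i/p^\beta(x))^+$. Suppose that, in the Markovian model, some policy confined to a finite lower set $\mathcal X$ has $b_i\le\beta_i$ for all $i$. Then $\phi^\beta$ never leaves $\mathcal X$, and its blocking probabilities are*

$$\sum_x\min\{p^\beta(x),\beta_i\}\le(\#\mathcal X)\,\beta_i,\qquad i=1,\dots,m.$$

**Corollary 2.1.** *In the Markovian model, assume the condition of Theorem 2.1(ii), and let $\mathcal X_n$ be the state space of the $n$th system. The policy $\phi^\beta$ for the rates $n\lambda_i$ and $\beta_i=e^{-n\theta_{g(i)}}/\#\mathcal X_n$ is feasible for all large $n$.*

The remaining results concern one pool of servers, with each customer needing one server. Write $C^*(\theta)=C^*((1,\dots,1),\theta)$. Let $N_n^*$ be the least number of servers for which a feasible policy exists. Let $N_n^{\rm TR}$ be the least number for which a feasible randomized trunk reservation policy exists. By Theorem 2.1, $N_n^*/n\to C^*(\theta)$.

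**Theorem 2.3.** *Consider one pool of servers.*

(i) *In the Poisson model, $\limsup_nN_n^{\rm TR}/N_n^*\le k$. For every $k$ and $\varepsilon>0$, some Markovian model with $k$ grades has $\liminf_nN_n^{\rm TR}/N_n^*>k-\varepsilon$.*

(ii) *In the Markovian model, $N_n^{\rm TR}/N_n^*\to1$ if $k=1$ or $\mu_1=\dots=\mu_m$. In every other case, $\liminf_nN_n^{\rm TR}/N_n^*>1$.*

Finally, let an accepted type-$i$ customer pay $r_i>0$. In place of (2.2), require only that the pooled blocking probability of a nonempty set $J$ of types be at most $e^{-n\gamma}$, where $\gamma>0$. Put $a_J=\sum_{i\in J}a_i$ and

$$c(a,\gamma)=\inf_{\eta>0}\frac{\gamma+a(e^\eta-1)}{\eta}.$$

This is the root $c>a$ of $c\log(c/a)-c+a=\gamma$. Define $\Phi(x)=\sup_{s\ge0}\inf_{\eta>0}\Psi(x,s,\eta)$, where

$$\Psi(x,s,\eta)=\frac1\eta\Big[\gamma+\sum_{i=1}^mx_i\log\big(1+e^{-\mu_is}(e^\eta-1)\big)+\sum_{i\in J}a_i(1-e^{-\mu_is})(e^\eta-1)\Big].$$

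**Theorem 2.4.** *Consider the Markovian model with $\lfloor nC\rfloor$ servers, where $C>c(a_J,\gamma)$, under this single constraint.*

(i) *The optimal average reward per unit time, divided by $n$, converges to*

$$\sup\Big\{\sum_ir_i\mu_ix_i:\ 0\le x_i\le a_i\text{ for all }i,\ \ x_i=a_i\text{ for }i\in J,\ \ \Phi(x)\le C\Big\}. \tag{2.10}$$

(ii) *Let $m=2$, $J=\{2\}$, $\mu_1<\mu_2$ and $c_2=c(a_2,\gamma)$. There is a $\delta>0$, independent of the rewards, such that the following holds for $c_2<C<c_2+\delta$. Every sequence of randomized trunk reservation policies that meets the constraint has $b_1\to1$. Other policies meet it while accepting a fraction $\min\{1,(C-c_2)/a_1\}-o(1)$ of type 1.*

Taking $r_2/r_1$ small in (ii) makes the limiting ratio of the best trunk reservation reward to the optimal reward arbitrarily small.

## 3. Necessary capacity

We repeatedly use the entropy inequality

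$$cE_Q\xi\le H_t(Q)+\log Ee^{c\xi}, \tag{3.1}$$

valid for $c>0$ and nonnegative $\mathcal F_t$-measurable $\xi$.

The first lemma is proved in Appendix A. Let $\mathcal G_0\subset\dots\subset\mathcal G_k$ be $\sigma$-fields, with $\mathcal G_0$ trivial. Let $\xi\ge0$ be $\mathcal G_k$-measurable with all exponential moments. Let $V$ be the supremum of $E_Q\xi$ over the probability measures $Q$ on $\mathcal G_k$ whose relative entropy on $\mathcal G_j$ is at most $\theta_j$ for each $j$. For $0<\eta_1\le\dots\le\eta_k$, define $W_j$ as in (2.4), starting from $W_k=\xi$ and using these $\sigma$-fields. With $1/\eta_{k+1}=0$, put

$$u_j=\frac1{\eta_j}-\frac1{\eta_{j+1}},\qquad h_j=\sum_{q=1}^j\eta_q(W_q-W_{q-1}).$$

**Lemma 3.1.** (i) *The variable $h_j$ is $\mathcal G_j$-measurable, $|h_j|$ has all exponential moments, $Ee^{h_j}=1$, and*

$$\xi=W_0+\sum_ju_jh_j. \tag{3.2}$$

(ii) *The supremum $V$ is attained, and $V=\inf_\eta\{W_0+\sum_ju_j\theta_j\}$.*

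(iii) *Suppose that $E_Q\xi$ is unbounded over the measures of finite entropy that agree with $P$ on $\mathcal G_{k-1}$. Then the maximizer is unique and, for some $\eta$, it has density $e^{h_j}$ on $\mathcal G_j$ for every $j$.*

Since $\sum_ju_j\theta_j=\sum_j(\theta_j-\theta_{j-1})/\eta_j$, part (ii) gives (2.6). Finiteness of $C^*$ follows from (3.1) and $Z_\tau\le Y(0)$. This proves Theorem 2.1(iii).

**Lemma 3.2.** *Let $\tau$ be a schedule, let $L>0$, and let $H_{\tau_j}(Q)<\theta_j$ for all $j$. For each $n$ in an infinite set, take a policy that satisfies (2.2) for all types with $\tau_{g(i)}>-\infty$. Then there are times $T_n\ge L$ with the following property. Let $Q_n$ be the measure with density $\prod_\nu(dQ/dP)(S_{T_n}\omega_\nu)$. With $Q_n$-probability tending to 1, for every $j$, all grade-$j$ arrivals in $(T_n-L,T_n+\tau_j]$ are accepted.*

*Proof.* Only grades with $\tau_j>-L$ matter. Let $B_j(T)$ be the event that a grade-$j$ arrival in $(T-L,T+\tau_j]$ is rejected. A given rejection causes $B_j(T)$ for a set of values of $T$ of length at most $L$. By (2.2), the upper long-run average over $T$ of $\sum_je^{n\theta_j}P(B_j(T))$ is therefore at most $n\Lambda L$. Hence some $T_n\ge L$ satisfies

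$$P(B_j(T_n))\le2n\Lambda Le^{-n\theta_j}\quad\text{for all }j.$$

The event $B_j(T_n)$ is determined by the randomization and the information at time $T_n+\tau_j$. On this $\sigma$-field, the logarithm $D_j$ of the density of $Q_n$ is a sum of $n$ independent, identically distributed terms with $Q_n$-mean $H_{\tau_j}(Q)$. For $H_{\tau_j}(Q)<\theta'<\theta_j$,

$$Q_n(B_j(T_n))\le e^{n\theta'}P(B_j(T_n))+Q_n(D_j>n\theta')\to0.\qquad\square$$

When applying this lemma we measure time from $T_n$, and *with high probability* means with $Q_n$-probability tending to 1. We record two facts for these applications.

First, if $Q$ satisfies the constraints in (2.3), then $(1-\varepsilon)Q+\varepsilon P$ satisfies them strictly, by convexity of relative entropy.

Second, if $H_0(Q)<\infty$, then $E_QY_i(t)$ is continuous in $t\le0$, and

$$n^{-1}Y_i^{(n)}(t)\to E_QY_i(t)\quad\text{in }Q_n\text{-probability, uniformly on compact intervals.} \tag{3.3}$$

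Indeed, on such an interval $Y_i$ is a difference of two nondecreasing processes. These are $Q$-integrable by (2.1) and (3.1), and they have no fixed jumps because $Q\ll P$. The law of large numbers and monotonicity give (3.3).

*Proof of Theorem 2.1(i).* Choose $\tau$ and $Q$ with strict entropy constraints and $E_Q[w_\ell\cdot Z_\tau]>C_\ell$. By monotone convergence, for some $L$ this inequality remains true when only arrivals after $-L$ are counted.

Suppose that feasible policies exist for infinitely many $n$. By Lemma 3.2, with high probability all the counted customers are in service at time 0. By the law of large numbers, with high probability they need more than $nC_\ell$ units of resource $\ell$. This is impossible, because $Q_n$ is absolutely continuous with respect to the original law. $\square$

## 4. Optimality of the index policy

Call a sequence $\xi_q$ of single-source variables *null* if $Ee^{c|\xi_q|}\to1$ for every $c>0$. Sums of null sequences are null, by the Cauchy–Schwarz inequality. Put $M=2\theta_k+1$, and call a variable $\xi$ *$\varepsilon$-small* if

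$$P(|\xi|^{(n)}>n\varepsilon)\le e^{-nM}\quad\text{for all }n.$$

Chernoff's bound with $c=(M+1)/\varepsilon$ shows that all sufficiently late terms of a null sequence are $\varepsilon$-small.

**Lemma 4.1.** *The following sequences are null:*

(i) *the number of arrivals in $(0,2^{-q}]$;*

(ii) *the number of customers that arrive by time $-q$ and are active at time 0;*

(iii) *$h-\log f_{\alpha_q}$ for suitable indices $\alpha_q$, whenever $h$ is $\mathcal F_0$-measurable, $Ee^h=1$, and $|h|$ has all exponential moments.*

*Proof.* Parts (i) and (ii) follow from (2.1) and dominated convergence.

For (iii), let $h'_q$ be $h$ truncated to $[-q,q]$. Then $h-h'_q$ is null. The variable $h_q'$ can be approximated in probability by rational simple functions on the generating algebra that are bounded by $q$. Choose one of them, $h''_q$, with $Ee^{q|h'_q-h''_q|}\le1+1/q$. Then $h-h''_q$ is null, and the Cauchy–Schwarz inequality gives $Ee^{h''_q}\to1$. Take $f_{\alpha_q}=e^{h''_q}/Ee^{h''_q}$. $\square$

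*Proof of Theorem 2.1(ii).* We first count the ineligible customers. Let $A_i$ be the number of type-$i$ arrivals from one source in $(s,s+2^{-l}]$. The sources are independent and $Ef_\alpha=1$, so

$$E[R_\alpha(s)A_i^{(n)}]=nE[(f_\alpha\circ S_s)A_i]\le n\|f_\alpha\|_\infty\lambda_i2^{-l}.$$

Hence the sum of $I_n(t)$ over the type-$i$ arrival times between two consecutive integers has mean at most $n\lambda_i$. Ineligible customers therefore contribute at most $\frac12e^{-n\theta_{g(i)}}$ to $b_i$.

It remains to show, for each resource $\ell$, that eligible customers find it insufficient at a rate $o(ne^{-n\theta_k})$. Write $w=w_\ell$ and $C^*=C^*(w,\theta)$, and fix $\varepsilon>0$. Choose $\delta=2^{-l}$ and an integer $L$ so that two variables are $\varepsilon$-small: the number of arrivals in $(0,\delta]$, and the number of customers that arrive by $-L$ and are active at 0. Let $G=\delta\mathbb Z\cap[-L,0]$.

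For each of the finitely many schedules $\tau$ with entries in $G\cup\{-\infty\}$, make the following choices. By Lemma 3.1(ii), choose $\eta$ with

$$W_0+\sum_ju_j\theta_j\le C^*+\varepsilon.$$

Choose $\varepsilon'>0$ with $\varepsilon'\sum_ju_j\le\varepsilon$. For each finite $\tau_j$, use Lemma 4.1(iii) to choose $\alpha=\alpha(\tau,j)$ so that $h_j-\log f_\alpha\circ S_{\tau_j}$ is $\varepsilon'$-small. If $\tau_j=-\infty$, then $h_j=0$.

Let $\mathcal E_n$ be the event that none of these small variables, including the arrival counts of the slots $(s,s+\delta]$ with $s\in G$, exceeds its bound when summed over the sources. Then $P(\mathcal E_n^c)=O(e^{-nM})$.

Call $s\in G$ *$j$-open* if

$$R_\alpha(s)\le2^{\alpha+l+1}\|f_\alpha\|_\infty e^{n\theta_j}\quad\text{for all }\alpha.$$

If an eligible grade-$j$ customer arrives in $(s,s+\delta]$, then $s$ is $j$-open, by (2.5). A $j$-open point is also open for all higher grades.

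Suppose that $\mathcal E_n$ occurs and that an eligible customer arrives in $(0,\delta]$. Let $\tau_j$ be the last $j$-open point of $G$, or $-\infty$ if there is none. Then $\tau_1\le\dots\le\tau_k=0$, so $\tau$ is one of the schedules above. For this schedule,

$$h_j^{(n)}\le n\theta_j+n\varepsilon'+O(1),\qquad j=1,\dots,k,$$

where the $O(1)$ term is deterministic. Summing (3.2) over the sources gives

$$w\cdot Z_\tau^{(n)}\le n(C^*+2\varepsilon)+O(1).$$

An eligible grade-$j$ customer that is active at some time in $(0,\delta]$ either arrived by $-L$, or arrived in $(\tau_j,\tau_j+\delta]$, or is counted in $Z_\tau^{(n)}$. All such customers together need at most

$$n\big(C^*+2\varepsilon+(k+1)\varepsilon\max_iw_i\big)+O(1)$$

units. For small $\varepsilon$ and large $n$, this is less than $nC_\ell$. Thus, on $\mathcal E_n$, no eligible arrival in $(0,\delta]$ finds resource $\ell$ insufficient.

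By the Cauchy–Schwarz inequality, the expected number of eligible arrivals in this slot that do find it insufficient is $O(ne^{-nM/2})=o(ne^{-n\theta_k})$. We used only the terms of (2.5) with the chosen $l$, so the same bound holds for every slot $(s,s+\delta]$ with $s\in\delta\mathbb Z_+$. $\square$

## 5. Stationary policies for finite systems

In the Markovian model with finitely many states it is enough to consider randomized stationary policies. We recall the standard argument. For any policy, let $\pi_T(x)$ be the expected fraction of $[0,T]$ spent in $x$. Let $\lambda_iTz_{T,i}(x)$ be the expected number of type-$i$ acceptances in $x$. Then $z_{T,i}\le\pi_T$, and the flows into and out of each state balance up to $O(1/T)$. A limit point $(\pi,z)$ defines the stationary policy $\phi_i=z_i/\pi$. Its stationary distribution is $\pi$, its blocking probabilities are no larger than those of the original policy, and its reward is no smaller than the lower long-run average reward of that policy.

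*Proof of Theorem 2.2.* Let $\phi$ be a stationary policy on $\mathcal X$ with stationary distribution $\pi$ and $b_i\le\beta_i$ for all $i$. Let $\mathcal K$ be the set of distributions $\rho$ on $\{(x,y)\in\mathcal X^2:x\le y\}$ whose second marginal is $\pi$. This set is nonempty, compact and convex.

For $\rho\in\mathcal K$ with first marginal $p$, put

$$F_i(x)=\sum_y\rho(x,y)\phi_i(y)\ \ge\ p(x)-\sum_y\pi(y)(1-\phi_i(y))\ \ge\ p(x)-\beta_i.$$

Thus $q_i(x)=(p(x)-\beta_i)^+/F_i(x)$ lies in $[0,1]$, with the convention $0/0=0$. Let $A_\rho$ be the generator with the following transitions from $(x,y)$:

| New state | Rate |
|---|---|
| $(x+e_i,\ y+e_i)$ | $\lambda_i\phi_i(y)q_i(x)$ |
| $(x,\ y+e_i)$ | $\lambda_i\phi_i(y)(1-q_i(x))$ |
| $(x-e_i,\ y-e_i)$ | $\mu_ix_i$ |
| $(x,\ y-e_i)$ | $\mu_i(y_i-x_i)$ |

The second coordinate moves as it does under $\phi$. Hence, for a small $h>0$ independent of $\rho$, the map $\rho\mapsto\rho+h\rho A_\rho$ sends $\mathcal K$ into itself. It is continuous, because $\rho(x,y)\phi_i(y)q_i(x)$ is continuous where $F_i(x)>0$ and is bounded by $F_i(x)$.

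Brouwer's theorem gives a $\rho$ with $\rho A_\rho=0$. The flow of the first coordinate from $x$ to $x+e_i$ is $\lambda_iq_i(x)F_i(x)=\lambda_i(p(x)-\beta_i)^+$. Summing the balance equations over $y$ therefore shows that $p$ solves (2.9). Its support lies in $\mathcal X$. A sufficiently large Erlang loss system meets any bounds $\beta$, so a finitely supported solution always exists.

For uniqueness, let $p$ and $p'$ be two such solutions. Write

$$(p(x)-\beta_i)^+-(p'(x)-\beta_i)^+=\psi_i(x)(p(x)-p'(x)),$$

where $\psi_i(x)\in[0,1]$, and $\psi_i(x)=0$ if $p(x)=p'(x)$. Then $p-p'$ is an invariant signed measure for the policy $\psi$ on a sufficiently large finite box. State 0 is accessible from every state, so the invariant signed measures are the multiples of one probability distribution. Since $p-p'$ has total mass zero, $p=p'$.

Finally, (2.9) is the system of balance equations of $\phi^\beta$. Hence $p^\beta$ is its stationary distribution, and the support of $p^\beta$ is a closed class containing 0. The blocking probability of type $i$ is

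$$\sum_x\big[p^\beta(x)-(p^\beta(x)-\beta_i)^+\big]=\sum_x\min\{p^\beta(x),\beta_i\}.\qquad\square$$

*Proof of Corollary 2.1.* Since $W_0\ge0$, (2.6) gives $C^*(w,(1+\varepsilon)\theta)\le(1+\varepsilon)C^*(w,\theta)$. By Theorem 2.1(ii), the exponents $(1+\varepsilon)\theta$ can be met for some $\varepsilon>0$ and all large $n$. Since $\#\mathcal X_n=O(n^m)$, the bounds $\beta$ can then be met as well. Now apply Theorem 2.2. $\square$

## 6. Comparison with trunk reservation

In the Poisson model, $|Y(t)|$ is Poisson with mean $|a|$. Lemma 3.1 with one constraint shows that

$$\max\{E_Q|Y(t)|:H_t(Q)\le\theta_1\}=c_1:=c(|a|,\theta_1). \tag{6.1}$$

The maximizer on $\mathcal F_t$ is unique, and its density is proportional to $e^{\eta|Y(t)|}$ for some $\eta>0$.

**Lemma 6.1.** *In the Poisson model, every sequence of feasible randomized trunk reservation policies satisfies $\liminf_nM_i/n\ge c_1$ for all $i$.*

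*Proof.* Fix $\varepsilon>0$ and take $\tau=(0,\dots,0)$. Mix the maximizer in (6.1), for $t=0$, with a small multiple of $P$. This gives a $Q$ and a $\delta>0$ such that $H_0(Q)<\theta_1$ and $E_Q|Y(t)|>c_1-\varepsilon$ on $[-\delta,0]$. Choose $L>\delta$ so that the number of customers arriving by $-L$ and active at $-\delta$ has $Q$-mean less than $\varepsilon$.

By Lemma 3.2 and (3.3), with high probability nobody is rejected in $(-L,0]$, and more than $n(c_1-3\varepsilon)$ servers are busy throughout $[-\delta,0]$. With high probability a type-$i$ customer arrives in $(-\delta,0]$. It is accepted, so $M_i\ge n(c_1-3\varepsilon)$. $\square$

**Lemma 6.2.** *In the Markovian model, let $k\ge2$ and let the service rates not all be equal. Then $C^*(\theta)$ is attained in (2.3) by a pair $(\tau,Q^*)$ such that $-\infty<\tau_1<0$, $Q^*$ is equivalent to $P$ on $\mathcal F_0$, and $E_{Q^*}|Y(\tau_1)|<c_1$.*

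*Proof.* For fixed $\eta$, (2.8) is continuous in $(s_2,\dots,s_k)\in[0,\infty]^{k-1}$. The infimum in (2.6) is therefore upper semicontinuous on this compact set, and some schedule $\tau$ is optimal. Lemma 3.1(ii) supplies $Q^*$.

Suppose that $\tau_1=0$. Then $C^*(\theta)=c_1$. Consider instead the schedule $(-s,\dots,-s,0)$. Use the maximizer of (6.1) on $\mathcal F_{-s}$. Given $\mathcal F_{-s}$, use the law $P$ conditioned on all customers active at $-s$ remaining active at 0. The entropy on $\mathcal F_0$ is at most $\theta_1+sc_1\max_i\mu_i$, which is below $\theta_k$ for small $s$. The grade-$k$ arrivals in $(-s,0]$ make the objective exceed $c_1$, a contradiction.

Suppose that $\tau_q=-\infty<\tau_{q+1}$ for some $q\ge1$. Keep the $Q^*$-law of the grades above $q$, and let the other grades be independent of them with their original law. The resulting measure $Q$ has the same objective and no larger entropies. The $\sigma$-field $\bigcap_t\mathcal F_t$ is $P$-trivial and $H_0(Q)<\infty$, so backward martingale convergence gives $H_t(Q)\to0$ as $t\to-\infty$. We may therefore replace $\tau_1,\dots,\tau_q$ by a sufficiently negative finite $t$. This adds $\sum_{g(i)\le q}a_ie^{\mu_it}>0$ to the objective, again a contradiction.

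Thus $-\infty<\tau_1<0$. For each distinct value among the $\tau_j$, retain only the smallest entropy bound. At least two constraints remain. Lemma 3.1(iii) applies to them, because the arrival rate of a grade-$k$ type can be increased arbitrarily on the last interval. Hence $Q^*$ is equivalent to $P$, and its density on $\mathcal F_{\tau_1}$ is proportional to $\exp(\eta_1\sum_iv_iY_i(\tau_1))$.

Here $v_i$ is obtained from 1 by at least one step of (2.7), and every step has a positive finite gap. So $v_i$ is a strictly decreasing function of $\mu_i$, and the $v_i$ are not all equal. Under $P$ the $Y_i(\tau_1)$ are independent Poisson variables, so this density is not a function of their sum. Uniqueness in (6.1) gives the strict inequality. $\square$

*Proof of Theorem 2.3.* For the upper bound in (i), put $K=\lceil nC^*(\theta)\rceil$, $N=kK$ and $M_i=g(i)K$. At most $(j-1)K$ customers of grades below $j$ are ever in service. A grade-$j$ arrival is therefore rejected only if it finds at least $K$ active customers of grades $j$ and above. Their number is Poisson with mean $n\bar a_j$, where $\bar a_j=\sum_{g(i)\ge j}a_i$.

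The schedule with $j-1$ entries $-\infty$ followed by zeros shows that $C^*(\theta)\ge c(\bar a_j,\theta_j)$. Chernoff's bound now gives (2.2), so $N_n^{\rm TR}\le kK$. Sharpness is proved in Example 6.1 below.

For (ii), the case $k=1$ follows from (i). Suppose that the service rates are equal. Summing the balance equations of a feasible stationary policy over states with the same $|x|$ gives a feasible policy that depends only on the occupancy and the arriving type. For such systems, a feasible problem with finitely many penalty constraints has an optimal randomized trunk reservation policy [9]. Hence $N_n^{\rm TR}=N_n^*$.

In the remaining case, take $(\tau,Q^*)$ from Lemma 6.2. Choose $0<\delta<-\tau_1$ so that $E_{Q^*}|Y(t)|<c_1$ on $[\tau_1,\tau_1+\delta]$. Let $Z'$ count the grade-1 customers that arrive in $(\tau_1,\tau_1+\delta]$ and are active at 0. They are not counted in $Z_\tau$, and $E_{Q^*}Z'>0$.

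Apply Lemma 3.2 to feasible trunk reservation policies with $Q=(1-\varepsilon)Q^*+\varepsilon P$. Since $|a|<c_1$, we still have $E_Q|Y(t)|<c_1$ on $[\tau_1,\tau_1+\delta]$. By (3.3) and Lemma 6.1, with high probability every arrival in this interval is accepted. So are the customers counted in $Z_\tau$ that arrive after $-L$. Letting $n\to\infty$, then $L\to\infty$ and $\varepsilon\to0$, we obtain

$$\liminf_nN_n^{\rm TR}/n\ge C^*(\theta)+E_{Q^*}Z'>C^*(\theta).\qquad\square$$

**Example 6.1.** Fix $k\ge2$ and $0<\varepsilon<1/3$. Choose $D$ large and then $\kappa$ large, and put $\theta_j=D^{2j}$ and $\sigma_j=\kappa^{k-j}$. Consider the following types.

| Type | Grade | Load | Service rate |
|---|---|---|---|
| $A_j$, $1\le j\le k$ | $j$ | $e^{-\theta_j}$ | $\sigma_j$ |
| $B_j$, $1\le j<k$ | $j$ | $e^{-D\theta_j}$ | $\sigma_{j+1}$ |

We first show that $C^*(\theta)\le1+4k/D$. If $\xi$ is $\mathcal F_t$-measurable and Poisson with mean at most $e^{-h}$, where $h>0$, then (3.1) gives

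$$E_Q\xi\le(H_t(Q)+1)/h. \tag{6.2}$$

Take any pair $(\tau,Q)$ allowed in (2.3). By (6.2) at time $\tau_j$, type $B_j$ contributes at most $2/D$ to the objective, and type $A_j$ at most $1+1/D$. If no $A_j$ contributes more than $1/D$, we are done. Otherwise let $A_j$ be the first that does.

The variable $Z_{\tau,A_j}$ is Poisson with mean at most $e^{-\sigma_j|\tau_j|}$. By (6.2) at time 0, we have $\sigma_j|\tau_j|\le D(\theta_k+1)$. Now let $q>j$. The $A_q$-customers active at $\tau_j$ contribute at most $(\theta_j+1)/\theta_q\le1/D$. The number of $A_q$-arrivals in $(\tau_j,0]$ has $P$-mean at most $D(\theta_k+1)/\kappa$, so by (6.2) they contribute at most $1/D$ when $\kappa$ is large. Adding the contributions proves the bound.

Next, take a sequence of feasible trunk reservation policies. We show by induction on $j$ that every type of grade $j$ has $\liminf_nM_i/n\ge j(1-2\varepsilon)$.

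Measure time in units of $1/\sigma_j$. Obtain $Q$ by multiplying the Poisson intensity by a constant on each of two sets of customers.

- The $A_j$-customers that arrive in $(-2,-1]$ and are active at 0 are given mean number $1-\varepsilon$.
- If $j>1$, the $B_{j-1}$-customers that arrive in $(-3,-2]$ and are active at 0 are given mean number $x=(j-1)(1-2\varepsilon)-\varepsilon$. If $j=1$, put $x=0$.

The original means are absolute constants times the respective loads. Therefore

$$H_0(Q)\le(1-\varepsilon)\theta_j+kD\theta_{j-1}+O(1)<\theta_j$$

for large $D$, where the $O(1)$ term depends only on $k$.

Apply Lemma 3.2 with $L=3$ and the schedule having $j-1$ entries $-\infty$ followed by zeros. On $[-3,-2]$ we have $E_Q|Y(t)|\le x+|a|<x+\varepsilon/2$. By (3.3) and the induction hypothesis, with high probability all the designated $B_{j-1}$-customers are accepted. By Lemma 3.2, so are all grade-$j$ arrivals in $(-3,0]$.

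Thus, during $(-1,0]$, each type of grade $j$ is accepted at an occupancy of at least $n(x+1-\varepsilon-o(1))$. This completes the induction, and

$$\liminf_n\frac{N_n^{\rm TR}}{N_n^*}\ge\frac{k(1-2\varepsilon)}{1+4k/D}.$$

## 7. Constrained optimization of rewards

*Proof of Theorem 2.4(i).* For the upper bound, Section 5 allows us to consider stationary policies, with stationary distributions $\pi_n$. We have $X_i\le Y_i^{(n)}$ and $EX_i=na_i(1-b_i)$. Hence every weak limit of the laws of $X/n$ is carried by the vectors $x\le a$ with $x_i=a_i$ for $i\in J$. The reward is $\sum_ir_i\mu_iEX_i$. It is therefore enough to show that each $x$ with $\Phi(x)>C$ has a neighbourhood whose probability tends to zero.

Choose $s$ and $C'>C$ with $\Psi(x,s,\eta)\ge C'$ for all $\eta>0$. If $s=0$, then $|x|>C$ and there is nothing to prove. Let $s>0$. Starting from state $y$, let $\xi_n(y)$ count the customers active $s$ time units later among those initially in service and the new arrivals of types in $J$. If $\xi_n(y)>nC$, one of these arrivals was rejected. Thus

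$$\sum_y\pi_n(y)P(\xi_n(y)>nC)\le n\Lambda se^{-n\gamma}. \tag{7.1}$$

The variable $\xi_n(\lfloor nx\rfloor)$ is a sum of independent binomial and Poisson variables. Its limiting scaled log-moment generating function is finite and smooth, and equals $\Gamma(\eta)=\eta\Psi(x,s,\eta)-\gamma$ for $\eta>0$. The convex function $\Gamma^*(z)=\sup_{\eta\ge0}\{\eta z-\Gamma(\eta)\}$ satisfies $\Gamma^*(0)=0$ and $\Gamma^*(C')\le\gamma$. So $\Gamma^*<\gamma$ on $(C,C')$.

Fix $C''\in(C,C')$. The Gärtner–Ellis theorem [6] gives a $\gamma'<\gamma$ such that

$$P(\xi_n(\lfloor nx\rfloor)>nC'')\ge e^{-n\gamma'}\quad\text{for large }n.$$

Removing one initial customer lowers $\xi_n$ by at most one. Hence $P(\xi_n(y)>nC)\ge e^{-n\gamma'}$ whenever $y/n$ lies in a small neighbourhood of $x$. By (7.1), the probability of this neighbourhood tends to zero.

For the lower bound, let $x$ be feasible in (2.10). Obtain $x'$ by multiplying the coordinates outside $J$ by $1-\varepsilon$. We claim that $\Phi(x')<C$. The inequality $\log(1+z)\le z$ gives

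$$\inf_\eta\Psi(x',s,\eta)\le c\Big(a_J+\sum_{i\notin J}x_ie^{-\mu_is},\ \gamma\Big).$$

This proves the claim if $x$ vanishes outside $J$. Otherwise it bounds the left side away from $C$ for all $s$ beyond some $s_0$. For $s\le s_0$, concavity of the logarithm gives

$$\Psi(x',s,\eta)\le\Psi(x,s,\eta)-\varepsilon\sum_{i\notin J}x_ie^{-\mu_is_0},$$

and the claim follows.

Thin each type $i\notin J$ independently so that its load becomes $x'_i$, and reject the discarded customers. If no traffic outside $J$ remains, accepting whenever there is room meets the constraint, by Chernoff's bound. Otherwise give that traffic a small exponent $\theta_1$, and give $J$ the exponent $\theta_2=\gamma$.

In (2.6)–(2.8), take $\tau=(-s,0)$, $\eta_1=\sqrt{\theta_1}$ and $\eta_2=\eta$. Only values of $\eta$ with $\Psi(x',s,\eta)<C$ are needed, and these satisfy $\eta>\gamma/C>\eta_1$. Since $0\le v_{i1}\le1$, the expression in braces in (2.6) is at most

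$$\Psi(x',s,\eta)+O(\sqrt{\theta_1}),$$

uniformly in $s$ and $\eta$. The schedule $(-\infty,0)$ has value $c(a_J,\gamma)<C$. Thus $C^*(\theta)<C$ for small $\theta_1$. Theorem 2.1(ii) yields policies that meet the constraint and earn $n(\sum_ir_i\mu_ix'_i-o(1))$. Let $\varepsilon\to0$. $\square$

*Proof of Theorem 2.4(ii).* We have $\Phi(x_1,a_2)\le x_1+c_2$, so the preceding construction accepts the stated fraction of type 1.

To treat trunk reservation, let $s$ be large and put

$$\Delta=[-s-1,-s],\qquad z=e^{-\mu_1(s+1)}/(8K),$$

where the constant $K$ is chosen below. Obtain $Q$ by multiplying the type-2 intensity by a constant on each of two disjoint sets of customers.

- The mean number active at 0 is raised from $a_2$ to $c_2-Kz^2$.
- The mean number active throughout $\Delta$ but not at 0 is lowered by $z$.

As $s\to\infty$, the first change has entropy $\gamma-Kz^2(\log(c_2/a_2)+o(1))$. The second set has original mean at least $a_2e^{-\mu_2}/2$ for large $s$, so the second change has entropy at most $2e^{\mu_2}z^2/a_2$. Fix $K$ with $K\log(c_2/a_2)>2e^{\mu_2}/a_2$. Since $\mu_1<\mu_2$, we can then fix $s$ so large that $H_0(Q)<\gamma$, $z<a_1(1-e^{-\mu_1})$, and

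$$E_QY_2(t)\le a_2-z+c_2e^{-\mu_2s}\le a_2-3z/4,\qquad t\in\Delta.$$

Suppose that $M_1\ge n(a_2-z/4)$ for infinitely many $n$. Apply Lemma 3.2 with $\tau=(-\infty,0)$ and $\theta_2=\gamma$. By (3.3), with high probability every type-1 arrival in $\Delta$ that finds $X_1\le nz/4$ is accepted.

If $X_1$ never exceeded $nz/4$ in $\Delta$, all type-1 arrivals there would be accepted, and about $na_1(1-e^{-\mu_1})>nz$ of them would be in service at time $-s$. Hence, with high probability, $X_1$ does exceed $nz/4$ at some stopping time in $\Delta$.

Under $Q_n$, the type-1 input has its original law and is independent of type 2. By memorylessness, with high probability at least

$$n\big(ze^{-\mu_1(s+1)}/4-o(1)\big)=n(2Kz^2-o(1))$$

type-1 customers are still in service at time 0. Adding the type-2 customers supplied by Lemma 3.2, and letting $L\to\infty$, gives $C\ge c_2+Kz^2$.

Take $\delta=Kz^2$. If $C<c_2+\delta$, then $M_1<n(a_2-z/4)$ for all large $n$. In stationarity $X_2/n\to a_2$ in probability, and Poisson arrivals see time averages. Hence $b_1\to1$. $\square$

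## Appendix A. Lagrangian duality

*Proof of Lemma 3.1.* (i) Each $W_j$ is nonnegative. For $c\ge\eta_j$, Jensen's inequality gives $Ee^{cW_{j-1}}\le Ee^{cW_j}$. Thus every $W_j$, and every $|h_j|$, has all exponential moments. By construction, $e^{h_j}$ is a martingale with mean one. Since $\sum_{j\ge q}u_j=1/\eta_q$, the sum $\sum_ju_jh_j$ telescopes to $W_k-W_0$.

(ii) The feasible densities form a convex, closed and uniformly integrable subset of $L^1$, which is therefore weakly compact. By the entropy inequality, every feasible $Q$ satisfies

$$E_Q(\xi-K)^+\le c^{-1}\big(\theta_k+\log Ee^{c(\xi-K)^+}\big)\quad\text{for all }c>0.$$

So $E_Q\min\{\xi,K\}\to E_Q\xi$ uniformly over the feasible set as $K\to\infty$. The objective is thus weakly continuous, and $V$ is attained.

Write $H^j(Q)$ for the relative entropy on $\mathcal G_j$. On the convex set of measures of finite entropy, the objective is linear and the constraints are convex. The measure $P$ satisfies the constraints strictly. The Lagrange duality theorem [23, Section 8.6] therefore gives a vector $\bar u\ge0$ that minimizes

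$$d(u)=\sup_Q\Big\{E_Q\xi-\sum_ju_j(H^j(Q)-\theta_j)\Big\}$$

over $u\ge0$, with $d(\bar u)=V$. Moreover, every maximizer of the constrained problem attains the supremum defining $d(\bar u)$.

The vectors $u\ge0$ with $u_k>0$ correspond exactly to the vectors $\eta$. For such a vector, let $Q^\eta$ have density $e^{h_k}$, and let $D^j(Q\|Q^\eta)$ denote relative entropy with respect to $Q^\eta$ on $\mathcal G_j$. Then $H^j(Q)=E_Qh_j+D^j(Q\|Q^\eta)$, and (3.2) gives

$$E_Q\xi-\sum_ju_jH^j(Q)=W_0-\sum_ju_jD^j(Q\|Q^\eta). \tag{A.1}$$

Hence $d(u)=W_0+\sum_ju_j\theta_j$, and $Q^\eta$ is the only measure attaining it. Increasing $\bar u_k$ by $\varepsilon$ increases $d$ by at most $\varepsilon\theta_k$. The infimum of $d$ over vectors with $u_k>0$ is therefore $V$.

(iii) Under the stated assumption, $d(u)=\infty$ whenever $u_k=0$. Hence $\bar u_k>0$, and (A.1) identifies every maximizer with the corresponding $Q^\eta$. $\square$
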